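# Beyond Dormant Independence: Agreement in Causal Diagrams Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram may allow two variables to be equal while every other observed variable looks like independent noise. Evans showed that the only obstacle is an equality constraint of the kind that dormant independencies produce, which can be found in polynomial time. He raised the same question for larger sets. We prove that it is undecidable, even when each hidden variable has two children and the size of the set is bounded by a constant. For continuous variables, we show that no algorithm decides whether a diagram is compatible with a density taking only two values, or whether deleting one given edge changes the closure of its set of observable distributions.

## Introduction

A causal diagram can be tested only through the restrictions it places on observed data. Besides conditional independencies, these include the constraints of [Verma & Pearl, 1990]. Shpitser and Pearl [2008] traced such constraints to *dormant independencies*, which hold in identifiable interventional distributions. They found them by repeatedly restricting a graph to ancestors and C-components, and used them to remove extraneous edges. This work led to the nested Markov model [Richardson et al., 2023], which captures all equality constraints for discrete variables [Evans, 2018].

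Evans [2021] gave the pairwise theory an operational meaning. Two variables can be made equal, with their common value and all other observed variables mutually independent, exactly when they are *densely connected* [Shpitser, Evans, & Richardson, 2018]. Dense connection is computed by the same two restrictions. Section 9.1 of his paper raises the extension to larger sets and observes that the pairwise result does not carry over simply.

We show that no such extension can be computed. We call the property *agreement*, and prove that the following questions are undecidable.

1. Does a given diagram permit agreement on a given set? This remains undecidable for sets of bounded size.
2. Is a given diagram compatible with the uniform distribution on a specified union of two boxes in the unit cube?
3. For continuous variables, does a given bidirected edge add any observable distribution, up to limits in total variation?

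The third result rules out a complete version of the edge-testing program of Shpitser and Pearl for continuous variables.

When the observed domains are fixed and finite, such questions are decidable by quantifier elimination [Geiger & Meek, 1999; Rosset, Gisin, & Wolfe, 2018]. Structures with three observed variables have been classified, and those with four partly so [Ansanelli, Wolfe, & Spekkens, 2025]. The closest undecidability results concern implication among conditional independencies [Li, 2023; Kühne & Yashfe, 2022] and database dependencies [Herrmann, 1995]. There an instance is an arbitrary list of constraints. Here it is only a graph with a marked set, and the constraint always has the same form.

The next section gives examples, and the one after it fixes definitions. We then turn systems of linear equations into graphs, and word problems into such systems. Two further sections bound the size of the set and treat edge testing. The two longest proofs are in the Appendix.

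## Agreement and Dormant Independence

Take the graph $X\to W\to Z\to Y$ with $W\leftrightarrow Y$. Its dormant independence says that $\sum_w P(y|z,w,x)P(w|x)$ does not depend on $x$. If $X=Y$ and everything else is independent, this sum is the indicator of $y=x$. So $X$ and $Y$ cannot agree.

In $X\to Z\to Y$ with $Z\leftrightarrow Y$, they can. Let $U$ be a hidden fair bit, and set $Z=X+U$ and $Y=Z+U$ modulo 2 [Evans, 2021].

With more variables, arithmetic begins to matter. Let $Z,U_1,U_2,U_3$ be hidden fair bits, and observe $M_j=U_j+Z$. Give $D_0$ the parents $U_1,U_2,U_3$. For $j=1,2,3$, give $D_j$ the parent $U_j$ and the two variables $M_l$ with $l\ne j$. Each of the four can compute $U_1+U_2+U_3$, because two copies of $Z$ cancel. This bit is independent of $(M_1,M_2,M_3)$, because three copies do not.

Agreement is thus a form of secret key agreement by public discussion [Maurer, 1993], in which the discussion must itself look like noise. Our construction makes its success depend on the word problem for semigroups.

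## Preliminaries

A causal diagram $G$ is an acyclic graph with directed and bidirected edges on observed variables $\mathbf V$. In a model *compatible* with $G$, each variable is a measurable function of its parents, a private noise, and one hidden variable for each incident bidirected edge. Hidden variables and noises are independent, and all spaces are standard Borel. Distance means total variation distance.

**Definition 1 (agreement).** *A distribution is an agreement on $\mathbf D\subseteq\mathbf V$ if all variables in $\mathbf D$ equal one fair bit, and this bit and the variables outside $\mathbf D$ are mutually independent.*

- *$G$ permits agreement if a compatible model with finite observed domains generates one.*
- *$G$ excludes agreement if there is $\varepsilon_0>0$ such that, whatever the domains outside $\mathbf D$, every compatible model generates a distribution at distance at least $\varepsilon_0$ from every agreement.*

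We use the same terms for DAGs whose hidden variables are independent roots with any number of children.

We rely on two published results. First, when the observed domains are finite, the hidden domains may be taken finite, with a computable bound on their size [Rosset, Gisin, & Wolfe, 2018].

For the second, a *word instance* is a finite list of relations $l=r$ and a goal $w=w'$, all between nonempty words over $\{1,\dots,k\}$. It is *derivable* if the relations rewrite $w$ into $w'$. It is *finitely refutable* if some $k$ elements of a finite semigroup satisfy the relations but not the goal.

**Theorem 1** [Gurevich, 1966; Gurevich & Lewis, 1984]. *No algorithm halts on all word instances, accepts every derivable one, and rejects every finitely refutable one.*

Hidden variables with many children are only a convenience.

**Lemma 1.** *A DAG with hidden roots can be converted into a causal diagram that permits agreement on $\mathbf D$ exactly when the DAG does, and excludes it whenever the DAG does.*

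*Proof:* Replace each hidden root $U$ by an observed *hub*, joined to each child of $U$ by both a directed and a bidirected edge.

Given an agreement model for the DAG, encode $U$ in a finite cyclic group. Put an independent uniform element $K_C$ on the bidirected edge to each child $C$. The hub draws $U$ privately and displays $(U+K_C)_C$. Each child recovers $U$, and the hubs are independent of each other and of all original variables.

Conversely, a hub together with the hidden variables on its edges can be treated as one hidden root. This marginalizes the hubs, which preserves agreements and does not increase distances. □

## From Equations to Graphs

A node *reads* a variable if it is a child of that variable.

**Definition 2 (mask).** *A mask with input $I$, a set of existing variables, consists of new hidden roots $U,U'$, an observed node $F$ reading $I$ and $U$, and an observed node $M$ reading $F$ and $U'$. Its pad is $\Pi=(U,U')$ and its message is $M$.*

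To *run* a mask with a finite group and a function $g$, take $U,U'$ uniform and set $F=Ug(I)$ and $M=U'F$. Then $M=\pi g(I)$, where $\pi=U'U$. The pair $(F,M)$ is uniform and independent of everything built earlier.

A model need not run its masks this way. However, the effect of $F$ on $M$ is identifiable, and in an agreement it is null. So $M$ has the same distribution under every possible value of its input. Apart from the independence of the common bit, this is the only independence our impossibility proof uses.

Our graphs begin with the following *source*:

- hidden roots $X_1,\dots,X_k,Y_1,\dots,Y_k,Z$, called *letters*;
- an observed node $R$ reading all letters;
- a mask $a$ with input $X_1,\dots,X_k$, and a mask $b$ with input $Y_1,\dots,Y_k$;
- masks $c_1,\dots,c_4$, each with input $Z$;
- masks $e_1,e_2,e_3$, each with input $m=(M_a,M_b,M_c)$.

Here $M_c$ denotes all four messages $M_{c_j}$, and similarly for $\Pi_c,M_e,\Pi_e$. A *view* is a set chosen from the letters, $R$, and these pads and messages.

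**Definition 3 (system).** *A system has finitely many unknowns, each with a nonempty list of views. One unknown is the target. Each of its finitely many equations says that a sum of distinct unknowns vanishes.*

All sums of unknowns are in characteristic two. An unknown has a single view unless we say otherwise.

For a *standard solution*, make the letters fair bits, set $R=(X_i+Z,Y_i+Z)_i$, and run the source masks with any groups and functions. Assign to each unknown a sum of functions, one of each of its views, with values in a common $\mathbb F_2$-vector space. The equations must hold identically.

```
function Build-Graph(Σ)
INPUT: Σ, a system.
OUTPUT: a DAG with hidden roots, and a set D of terminals.

1 Build the source.
2 Add three banks for the target, and four for every other
  unknown. A bank has one mask per view of its unknown,
  with that view as input.
3 Form these sets B of banks: the empty set; each pair of
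  banks of one unknown; and, for each equation, the set of
  first banks of its unknowns.
4 For each B, add an observed terminal D_B reading the
  messages of the banks in B and the pads of all other banks.
5 Add an observed root H, read by every terminal.
```

Figure 1: Turning a system into a graph. The node $H$ is needed only for edge testing.

**Lemma 2.** *If $\Sigma$ has an $\mathbb F_2$-valued standard solution whose target is $Z$ plus a function of $m$, then its graph permits agreement on the terminals.*

*Proof:* Run each bank mask over $\mathbb F_2$, using the corresponding summand of its unknown. Make $H$ constant. Each terminal adds the messages and pad values $\pi$ that it reads. The unknowns belonging to the banks in $B$ sum to zero, so every terminal obtains the sum of all bank pad values.

The sum of all bank messages is this bit plus the target, since only the target has an odd number of banks. Thus the common bit is $Z$ plus a function of messages. Finally, $Z$, $R$ and all observed nodes of masks are mutually independent. □

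To handle arbitrary models, we describe the ways in which one can hold a pad fixed and change the message, or hold a message fixed and change the pad.

Given a set of labels, take the rooted tree in which every vertex meets exactly one edge of each label. Call vertices at even depth *message vertices* and the others *pad vertices*. Let $\tau_\ell$ move each vertex across its edge labelled $\ell$.

Each mask gets such a tree. For $a,b,c_j$, the labels are the formal values of the input, defined next. For every other mask, a label is a formal value of the input together with a *spare bit*.

**Definition 4 (formal state).** *A formal state consists of the following choices.*

- *The letters receive symbols from $\{0,1,*\}$. Either all are $0$, all are $1$, or exactly one differs from $*$.*
- *$R$ has formal value $\bullet$ in the first two cases. Otherwise its formal value is the whole assignment of symbols.*
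- *Each source mask, in order, receives an edge whose label carries the formal value of its input. The endpoints are the formal values of its pad and message.*

For $i=0,1$, let $x^i$ be the state in which all letters and spare bits are $i$, and all chosen edges meet the roots. These two states have the same $R$ and the same messages.

**Definition 5 (formal solution).** *A formal solution assigns to each unknown $f$ a function from formal states to a common $\mathbb F_2$-vector space. The equations must hold at every state. In addition,*
$$f(x)+f(x')=f(y)+f(y')\tag{1}$$
*whenever, on each view of $f$, either $x=x'$ and $y=y'$, or $x=y$ and $x'=y'$.*

For an unknown with one view, (1) says exactly that $f$ is a function of that view.

**Lemma 3.** *If the target of every formal solution of $\Sigma$ has equal values at $x^0$ and $x^1$, then the graph of $\Sigma$ excludes agreement on the terminals.*

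*Proof outline:* The hypothesis yields a finite chain of configurations in which each change is invisible to some terminal. In a model close to agreement, we can sample the whole chain so that each configuration has the distribution of the model. The terminals then carry the same bit from one end to the other. But the ends are conditionally independent given $H$, $R$ and the messages, so their bits differ with probability close to one half. □

## From Words to Equations

A *base view* contains one of $M_a,\Pi_a$, one of $M_b,\Pi_b$, and one of $M_c,\Pi_c$. To *switch* an entry is to exchange pad and message.

A *main* unknown has view $(M_a,M_b,\Pi_c)$ and comes with four equations. The $j$th equates it to a new unknown whose view has $M_{c_l}$ in place of $\Pi_{c_l}$ for all $l\ne j$.

**Definition 6 (step).** *Let $f$ have a base view, and let $W$ be that view with its $a$-entry switched. An $(a,i)$-step from $f$ introduces*

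- *an unknown $f'$, whose view is $W$ with its $c$-entry switched;*
- *unknowns $s_j$ with views $W\cup\{X_j\}$, and an unknown $t$ with view $W\cup\{R\}$;*
- *the equations*
$$f=s_1+\dots+s_k,\qquad s_i+f'=t.\tag{2}$$

*A $(b,i)$-step uses $b$ and $Y_j$ instead. A double step from a main unknown is two successive steps of the same kind, with the final unknown again made main.*

For a word instance, define the system $\Sigma_0$ as follows.

- Start with a main unknown $f_\emptyset$.
- For each occurrence of a word $v$ as a side of a relation or of the goal, read $v$ from right to left. Starting at $f_\emptyset$, make a double $(a,i)$-step for each symbol $i$. Call the result $f_v$.
- Add $f_l=f_r$ for each relation.
- For each $i$, equate the results of a double $(a,i)$-step and a double $(b,i)$-step from $f_\emptyset$.
- Add the target $S=f_w+f_{w'}$, with view $(M_a,M_b,\Pi_c)$.

Write $\mathbb F_4=\{0,1,\alpha,\alpha^2\}$.

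**Lemma 4.** *If the instance is finitely refutable, $\Sigma_0$ has a standard solution, valued in matrices over $\mathbb F_4$, with $S=(\alpha^2+Z)d(m)$ and $d(m)\neq0$ for every $m$.*

*Proof:* Adjoin an identity to a refuting semigroup and take its regular representation over $\mathbb F_2$. This gives $n\times n$ matrices $A_i$ satisfying the relations, with $A_w\ne A_{w'}$. Put $J=\binom I0$ and $J'=\binom0I$. Run mask $a$ in $GL_{2n}(\mathbb F_2)$ with
$$g(X)=\begin{pmatrix}I&0\\ \sum_jX_jA_j&I\end{pmatrix}\begin{pmatrix}I&(\sum_jX_j)I\\0&I\end{pmatrix}.$$
Each factor is its own inverse, so
$$g(X)J=J+\sum_jX_jJ'A_j,\qquad g(X)^{-1}J'=J'+\sum_jX_jJ.\tag{3}$$
Run $b$ in the same way, using $Y_j$ and $A_j^{T}$.

Run each $c_j$ in $\mathbb F_4^\times$ with $g(Z)=\alpha+Z$. Put $\rho=\prod_j\pi_{c_j}$ and $\eta=\prod_jM_{c_j}$. Since $g(Z)^3=1$,
$$\eta=(\alpha+Z)\rho,\qquad \rho=(\alpha^2+Z)\eta,\qquad \rho=\pi_{c_j}\prod_{l\ne j}M_{c_l}.\tag{4}$$
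For an $n\times n$ matrix $C$, define
$$[C]=\rho\,M_aJC(M_bJ)^T.$$
The last identity in (4) shows that $[C]$ satisfies the equations of a main unknown.

We claim that the sequence
$$[C],\qquad \eta\,\pi_aJ'A_iC(M_bJ)^T,\qquad[A_iC]$$
solves a double $(a,i)$-step. In each of the two steps, fix $W$. By (3), $f$ is affine in $X_1,\dots,X_k$, which gives the $s_j$. By (4), $f'$ is the coefficient of $X_i$ multiplied by $\alpha+Z$ or $\alpha^2+Z$. Hence $s_i+f'$ is a function of $W$ and $X_i+Z$, and $R$ displays the latter.

Transposing, a double $(b,i)$-step takes $[C]$ to $[CA_i]$. So $f_\emptyset=[I]$ and $f_v=[A_v]$ solve $\Sigma_0$. The target has the required form with
$$d(m)=\eta\,M_aJ(A_w+A_{w'})(M_bJ)^T\ne0.\qquad\square$$

For the other direction, let the maps $\tau_\ell$ act on functions of base views by composition. Operators on different masks commute.

On mask $a$, let $\Delta_i=\tau_{(i,0)}+\tau_{(i,1)}$, where the label $(i,z)$ has $z$ in position $i$ and $*$ elsewhere. Let $\tau_0,\tau_1$ act on all four masks $c_j$ at once, and put
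$$\Delta=\tau_0+\tau_1,\qquad\zeta=\tau_0\tau_1,\qquad E=\Delta^2=\zeta+\zeta^{-1}.$$

**Lemma 5.** *In a formal solution, every main unknown $f$ satisfies $\zeta^3f=f$. Any function with this property satisfies $E^2f=Ef$, and satisfies $\Delta f=0$ if $Ef=0$.*

*Proof:* Change $Z$ between $0$ and $1$, keeping $M_a,M_b,\Pi_{c_j}$ and the other three messages $M_{c_l}$ fixed. The $j$th equation of $f$ shows that $f$ is invariant under $\tau_0\tau_1$ applied to the three masks other than $c_j$. Composing these four invariances gives $\zeta^3f=f$.

Then $E^2f=(\zeta^2+\zeta^{-2})f=Ef$. If $Ef=0$, then $\zeta^2f=f$, so $\zeta f=f$ and $\tau_0f=\tau_1f$. □

The next proof uses two commuting actions to rewrite in the middle of a word, as in [Mihailova, 1958].

**Lemma 6.** *If the instance is derivable, every formal solution of $\Sigma_0$ has $\Delta S=0$. In particular, $S(x^0)=S(x^1)$.*

*Proof:* Consider an $(a,i)$-step, and fix the formal value of $W$. Compare the first equation of (2) at $X_i=0$ and $X_i=1$, with all other letters $*$. This gives
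$$\Delta_if=s_i(W,0)+s_i(W,1).$$
Compare the second equation with all letters $0$ and with all letters $1$. Since $R=\bullet$ in both cases, the same sum equals $\Delta f'$. Thus $\Delta_if=\Delta f'$.

For a double step from $f$ to $f''$, it follows that $\mathsf P_if=Ef''$, where $\mathsf P_i=\Delta_i^2$. Double $b$-steps give the same identity with operators $\mathsf Q_i$ on mask $b$.

Put $h=Ef_\emptyset$. For $v=v_1\cdots v_p$, write $\mathsf P_v=\mathsf P_{v_1}\cdots\mathsf P_{v_p}$ and $\mathsf Q^v=\mathsf Q_{v_p}\cdots\mathsf Q_{v_1}$. Lemma 5 and induction give $Ef_v=\mathsf P_vh$. The remaining equations give $\mathsf P_lh=\mathsf P_rh$ for each relation, and $\mathsf P_ih=\mathsf Q_ih$ for each $i$.

The two families commute, so $\mathsf P_vh=\mathsf Q^vh$ for every word $v$. For all words $u,v$ and each relation $l=r$, therefore,
$$\mathsf P_{ulv}h=\mathsf P_u\mathsf Q^v\mathsf P_lh=\mathsf P_u\mathsf Q^v\mathsf P_rh=\mathsf P_{urv}h.$$
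Following the derivation of the goal gives $\mathsf P_wh=\mathsf P_{w'}h$, that is, $ES=0$. Since $S$ is a sum of main unknowns, Lemma 5 applies. □

Lemma 4 hides $Z$ along a direction $d(m)$ that the terminals do not know. The masks $e_j$ remove this dependence, using the multiplication trick of [Beaver, 1991].

Let $\Sigma$ be a system whose views omit these masks and whose target $S$ has view $(M_a,M_b,\Pi_c)$. Form $\Sigma^+$ from two copies of $\Sigma$, with targets $S'$ and $S''$:

- Add $\Pi_e$ to every view in the first copy, and $M_e$ to every view in the second.
- For each $j$, equate $S'$ to a new unknown whose view has $M_{e_l}$ in place of $\Pi_{e_l}$ for both $l\ne j$.
- Add the new target $T=S'+S''$, whose view contains everything.

**Lemma 7.** *If $\Sigma$ has a standard solution as in Lemma 4, then $\Sigma^+$ satisfies the hypothesis of Lemma 2. If $\Sigma$ satisfies the hypothesis of Lemma 3, so does $\Sigma^+$.*

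*Proof:* For each $m$, choose an $\mathbb F_2$-linear functional $\varphi_m$ with $\varphi_m(d(m))=1$. Run each $e_j$ in the additive group of functionals, with $g(m)=\varphi_m$. Let $\theta$ be the sum of the three pad values. It is also the sum of any one pad value and the other two messages. The sum of all three messages is $\theta+\varphi_m$.

Apply $\theta$ to the given solution to solve the first copy, and $\theta+\varphi_m$ to solve the second. Then
$$T=\varphi_m(S)=Z+\varphi_m(\alpha^2d(m)).$$

Now take a formal solution of $\Sigma^+$. Every tree vertex meets an edge of every label. So fixing $M_e$ makes the second copy a formal solution of $\Sigma$, and $S''(x^0)=S''(x^1)$.

Fixing $\Pi_e$ in the first copy likewise gives $S'(x^0)=S'(\tilde x)$, where $\tilde x$ is $x^1$ with its spare bits set to $0$. Change these bits one at a time, keeping the messages at the roots. Each change is invisible in one of the three added views. Hence $S'(\tilde x)=S'(x^1)$. □

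**Theorem 2.** *From a word instance one can compute a causal diagram $G$ and a set $\mathbf D$ of childless nodes. If the instance is finitely refutable, $G$ permits agreement on $\mathbf D$. If it is derivable, $G$ excludes agreement on $\mathbf D$. Hence both properties are undecidable.*

*Proof:* Apply Lemma 1 to **Build-Graph**$(\Sigma_0^+)$. The first claim follows from Lemmas 4, 7 and 2, and the second from Lemmas 6, 7 and 3. Theorem 1 gives undecidability. □

**Corollary 1.** *No computable function of $G$ bounds the domain sizes needed for agreement. No sound, recursively enumerable calculus proves all true statements of the form "$G$ does not permit agreement on $\mathbf D$."*

*Proof:* For fixed domain sizes, the hidden domains are bounded, so the question is decidable by real quantifier elimination. A computable bound would therefore decide it in general. So would a complete calculus, run alongside a search through all sizes. □

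## Agreement Among Boundedly Many Variables

The number of terminals depends on the numbers of unknowns and equations, but not on the number of views. We use this to pack many equations into a few.

**Theorem 3.** *There is a constant $K$ such that it is undecidable whether a causal diagram permits agreement on a set of at most $K$ variables.*

*Proof:* Exchange $\Pi_{c_j}$ and $M_{c_j}$ throughout $\Sigma_0$, and call the resulting target $s$. The proof of Lemma 4, with $\rho,\alpha$ and $\eta,\alpha^2$ exchanged, gives a standard solution with $s=d(m)$ in the finitely refutable case. The proof of Lemma 6 gives $\Delta s=0$ in the derivable case.

*Slots.* Let $\Omega$ be the view containing everything except the masks $e_j$. Split each sum in (2) into partial sums with view $\Omega$. List the equations relation by relation and step by step, ending with the definition of $s$. Let there be $n$ equations.

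An unknown is *live* from its first to its last occurrence. At any position, the live unknowns are among $f_\emptyset$, the end of one completed chain, and boundedly many from the current step. We can therefore assign unknowns to a constant number of slots, so that unknowns live at the same position have different slots. Let $f_{q,i}$ occupy slot $q$ at position $i$, with $s=f_{1,n}$. Empty slots contribute zero.

*The packed system.* Enlarge the source by hidden roots $\sigma_1,\dots,\sigma_n$. Put $\sigma_{n+1}=Z$, and add an observed node $R_i$ reading $\sigma_i,\sigma_{i+1}$ for each $i\le n$. In standard solutions the new roots are fair bits, and $R_i=\sigma_i+\sigma_{i+1}$. In formal states they take arbitrary symbols in $\{0,1\}$. The formal value of $R_i$ is $\bullet$ if its parents have equal symbols, and the pair of symbols otherwise.

For each slot $q$, introduce an unknown $u_q$. It has one view for each occupied position $i$, namely the view of $f_{q,i}$ together with $\sigma_i$. Also introduce an unknown $p$ with view $(m,\sigma_n)$, and a main unknown $S$ as target. Impose the following conditions. Each "is a function of" costs one new unknown and one equation.

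1. For each nonempty set $I$ of slots, $\sum_{q\in I}u_q$ is a function of $\Omega$ and those $\sigma_i$ for which equation $i$ does not use exactly the slots $I$.
2. For each slot $q$ and each parity, select the $i<n$ of that parity for which positions $i$ and $i+1$ hold the same unknown in slot $q$. Then $u_q$ is a function of $\Omega$, the selected $R_i$, and those $\sigma_j$ that no selected $R_i$ reads.
3. $p+u_1$ is a function of $\Omega,\sigma_1,\dots,\sigma_{n-1}$, and $S+p$ is a function of $m,R_n$.

This system $\Sigma_1$ has boundedly many unknowns and equations. So the graph of $\Sigma_1^+$ has boundedly many terminals.

*Finitely refutable instances.* Take $u_q=\sum_i\sigma_if_{q,i}$, $p=\sigma_nd(m)$ and $S=(\alpha^2+Z)d(m)$. Conditions 1–3 hold. The variables $Z,R,R_1,\dots,R_n$ are independent, so the proofs of Lemmas 7 and 2 give agreement.

*Derivable instances.* In a formal solution, define $f_{q,i}$ as the difference in $u_q$ when $\sigma_i$ is flipped. By (1), it depends only on the required view. Changing $(\sigma_i,\sigma_{i+1})$ from $00$ to $11$ in condition 2 shows that all copies of a live unknown coincide. Condition 1 shows that these functions solve the unpacked system. Hence $\Delta s=0$.

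By condition 3, flipping $\sigma_n$ changes $p$ by $s$. Changing $(\sigma_n,Z)$ from $00$ to $11$ with $m$ fixed then gives $\Delta S=s$. So $ES=0$, and Lemma 5 gives $\Delta S=0$.

The proof of Lemma 7 is unchanged. The remark after the proof of Lemma 3 in the Appendix now shows that agreement is not permitted. Lemma 1 and Theorem 1 finish the proof. □

## Limits on Testing Causal Structure

Now let every observed variable take values in $[0,1]$. Let $\mathcal M(G)$ be the set of distributions with a Lebesgue density that are generated by models compatible with $G$. Let $P_{\mathbf D}$ be uniform on the points of $[0,1]^{\mathbf V}$ whose $\mathbf D$-coordinates are all below $1/2$ or all above $1/2$.

**Theorem 4.** *It is undecidable whether $P_{\mathbf D}\in\mathcal M(G)$. The same holds for membership in the closure of $\mathcal M(G)$.*

*Proof:* Use the diagram of Theorem 2. Suppose it permits agreement. For each variable, divide $[0,1]$ into intervals whose lengths are the probabilities of its values. Let the variable display a uniform point of the interval for its value. Its children can recover that value, and the resulting distribution is $P_{\mathbf D}$.

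Suppose instead that it excludes agreement. Replacing the childless variables in $\mathbf D$ by their first binary digits preserves compatibility and turns $P_{\mathbf D}$ into an agreement. So $P_{\mathbf D}$ has positive distance from $\mathcal M(G)$. □

**Definition 7 (undetectable edge).** *An edge $e$ of $G$ is undetectable if $\mathcal M(G)$ and $\mathcal M(G-e)$ have the same closure.*

If $e$ is undetectable, no test of its absence has power above its level, at any sample size.

**Theorem 5.** *It is undecidable whether a given bidirected edge of a causal diagram is undetectable.*

*Proof outline:* Add a bidirected edge from $H$ to each terminal of the diagram of Theorem 2. The enlarged diagram generates $P_{\mathbf D}$. If the original excludes agreement, the two closures differ. If it permits agreement, it can run an agreement model in the low-order digits of its variables and use the common bits to imitate the added edges. The closures then coincide. Adding the edges one at a time reduces this comparison to single edges. □

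## Conclusions

For two variables, agreement is governed by the equality constraints that dormant independencies produce, and is decided in polynomial time. For a larger fixed number, we have shown that it has no computable criterion. The same construction makes compatibility and edge detectability undecidable for continuous variables.

The constant in Theorem 3 is large, and we do not know whether agreement among three variables is decidable. Theorems 4 and 5 use terminal sets of unbounded size. Theorem 5 concerns closures of continuous models, and does not settle whether equality of the models over all finite domains is decidable.

## Appendix

**Lemma 3.** *If the target of every formal solution of $\Sigma$ has equal values at $x^0$ and $x^1$, then the graph of $\Sigma$ excludes agreement on the terminals.*

*Proof:* The argument couples many copies of one model, in the spirit of inflation [Wolfe, Spekkens, & Fritz, 2019].

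*Part 1: a finite chain.* A *configuration* is a formal state together with an edge for each bank mask, whose label carries the formal value of that mask's input. Extend $x^i$ to a configuration $y^i$ using edges at the roots with spare bit $i$. Two configurations are *neighbors* if some terminal reads the same tree vertices in both. We show that a chain of neighbors joins $y^0$ to $y^1$.

Consider a bank $\beta$, states $x,x'$, and two choices $\iota,\iota'$ of a spare bit for each mask in $\beta$. In each of these masks, apply $\tau_{(x,\iota)}$ and then $\tau_{(x',\iota')}$, where $(x,\iota)$ denotes the label determined by the state and the spare bit. This permutes the tuples of pad vertices of $\beta$. Let $\Phi_\beta$ be the group these permutations generate, and let $\Phi=\prod_\beta\Phi_\beta$.

For a terminal $D_B$, a *$B$-move* applies such a permutation to each bank in $B$, using the same $x,x'$, and fixes the other banks. It takes the bank pads of a configuration with state $x$ to those of a neighbor with state $x'$. Any two configurations with the same bank pads are also neighbors, through $D_\emptyset$.

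Let $\Gamma\le\Phi$ be generated by all moves. Let $\gamma\in\Phi$ use $(x^0,0)$ and then $(x^1,1)$ in every mask. It takes the pads of $y^0$ to those of $y^1$, so it suffices to prove $\gamma\in\Gamma$.

Banks of one unknown have identical groups, and $\Gamma$ contains the diagonal subgroup of each pair of them. On any three such banks,
$$(g,g,1)(g,1,g)(1,g,g)^{-1}=(g^2,1,1).$$
Thus $\Gamma$ contains all squares in $\Phi$, and hence all commutators. So $\Phi/\Gamma$ is an $\mathbb F_2$-vector space.

For an unknown $f$, define $f(x)$ as the class of the permutation that uses $(x^0,0)$ and then $(x,0)$ on one bank of $f$. The pair moves show that the choice of bank does not matter. The equation moves show that the equations hold. The sum $f(x)+f(x')$ is the class of the permutation using $(x,0)$ and then $(x',0)$, which gives (1). So this is a formal solution. Its target vanishes at $x^0$, and hence at $x^1$.

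Taking $x=x'$ in a pair move shows that changing spare bits in a single bank lies in $\Gamma$. The class of $\gamma$ is therefore the sum of $f(x^1)$ over all banks. Only the target has an odd number of banks, so this sum is zero. We obtain a chain of some finite number $N$ of configurations, with $N$ depending only on $\Sigma$.

*Part 2: correcting the masks.* Suppose a model is within $\varepsilon$ of an agreement. Absorb the private noises of $F$ and $M$ into $U$ and $U'$. Absorb each terminal's noise into a pad that it reads.

For a mask, let $\mu$ be the distribution of $M$. The distribution of $(F,M)$ is within $\varepsilon$ of a product, so it is within $3\varepsilon$ of the product of its marginals. Since $U'$ is independent of $F$, the output distribution of the mechanism of $M$, for a fixed value of $F$, has average distance at most $3\varepsilon$ from $\mu$.

Use a maximal coupling, with extra randomness in $U'$, to make this distribution exactly $\mu$ for every value of $F$. Do so for all $r$ masks. By a union bound over the first variable to change, the new model is within $\varepsilon'=(3r+1)\varepsilon$ of the agreement. Each mask now satisfies $M=\psi(\Pi,I)$, where $\Pi$ is independent of all earlier variables and $\psi(\Pi,i)$ has distribution $\mu$ for every input value $i$.

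*Part 3: sampling the chain.* Sample $H$ once. Sample $R$, and then two vectors of letters, independently from their conditional distribution given $R$. These supply actual values for $\bullet$ and for the symbols $0$ and $1$. An independent third vector supplies values for $*$. For each assignment containing $*$, draw a fresh value of $R$ from its mechanism. Since the letters are independent, every allowed assignment, together with its $R$, has the model's distribution.

Next give values to the tree vertices, one mask at a time in the order of construction. Each label now determines an actual input $i$. Draw the root from $\mu$, independently of all earlier values, and work outward:

- From a message $z$, draw the adjacent pad from the distribution of $\Pi$ given $\psi(\Pi,i)=z$.
- From a pad, compute the adjacent message by $\psi$.

By induction on depth, conditionally on all values for earlier variables, every pad vertex has the distribution of $\Pi$ and every message vertex has distribution $\mu$. Every edge satisfies $M=\psi(\Pi,I)$. Hence each configuration has the model's joint distribution of letters, $R$, $H$, pads and messages.

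In each configuration, all terminals agree except with probability at most $\varepsilon'$. Neighbors give the same output at some terminal. So the outputs $b^0,b^1$ of $D_\emptyset$ at $y^0,y^1$ satisfy
$$\Pr(b^0\ne b^1)\le N\varepsilon'.$$

Let $O$ consist of $H$, the value of $\bullet$, and all root messages. The two ends use distinct edges at every root, so they are conditionally independent and identically distributed given $O$. Put $q=\Pr(b^0=1\mid O)$. In an agreement the bit is independent of these observed variables, so $\mathbb E\max(q,1-q)\le\frac12+\varepsilon'$. Therefore
$$\Pr(b^0\ne b^1)=\mathbb E\,2q(1-q)\ge\mathbb E\min(q,1-q)\ge\tfrac12-\varepsilon'.$$
The two bounds give $\varepsilon\ge 1/\big(2(N+1)(3r+1)\big)$. □

**Remark.** For the enlarged source of Theorem 3, the same hypothesis shows that agreement is not permitted. Part 1 is unchanged.

Suppose there is an exact agreement with finite domains, and take the hidden variables finite. In Part 3, draw the two vectors of letters and roots $\sigma_i$ conditionally on all of $R,R_1,\dots,R_n$, and include these nodes in $O$. Give each $R_i$ its common sampled value at $\bullet$, and draw its other formal values from its mechanism.

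An intermediate configuration need not have the model's distribution. But the hidden roots are independent, so it almost surely takes a value that has positive probability in the model. All terminals therefore agree in it. Thus $b^0=b^1$ almost surely, while the last calculation gives $\Pr(b^0\ne b^1)=\frac12$.

**Theorem 5.** *It is undecidable whether a given bidirected edge of a causal diagram is undetectable.*

*Proof:* Let $G$ be the diagram of Theorem 2. Form $G^+$ by adding $H\leftrightarrow D$ for every terminal $D$. The closures of $\mathcal M(G)$ and $\mathcal M(G^+)$ are equal exactly when each of these edges, added in turn, is undetectable. By Theorem 1, it suffices to show that the closures differ for derivable instances and coincide for finitely refutable ones.

In $G^+$, the node $H$ can act as a hub for a fair bit, as in Lemma 1. So $G^+$ permits agreement, and $P_{\mathbf D}\in\mathcal M(G^+)$. For a derivable instance, the proof of Theorem 4 puts $P_{\mathbf D}$ outside the closure of $\mathcal M(G)$.

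Now suppose the instance is finitely refutable. Fix $P\in\mathcal M(G^+)$ and $\varepsilon>0$.

*Discretizing.* Choose a dyadic partition for each variable, in reverse topological order. By martingale convergence, we can make the partitions fine enough for two conditions to hold:

- $P$ is within $\varepsilon$ of its histogram on the product cells.
- Except with probability $\varepsilon/|\mathbf V|$, each variable's cell is a function of its hidden inputs, its noise and its parents' cells.

These functions define a discrete model compatible with $G^+$. Its distribution is within $\varepsilon$ of that of the true cells.

*Removing the added edges.* The cell of $H$ depends only on its noise and the hidden variables on the added edges. Only $H$ and the terminals read these variables. The distribution is therefore unchanged if $H$ draws its cell privately, and the terminals generate those hidden variables conditionally on that cell from a common uniform random number. The terminals are childless and have finitely many cells. With further error at most $\varepsilon$, they can use only the first $L$ binary digits of that number, for some $L$.

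*Supplying the digits.* We hide information in low-order digits, a device also used by [Shah & Peters, 2020]. Run $L$ independent copies of an agreement model for $G$, with fresh hidden variables. Each variable outside $\mathbf D$ divides its cell into intervals, in proportion to the probabilities of its possible $L$-tuples in these copies. It displays a uniform point of the interval for its actual tuple. Its children recover both the cell and the tuple.

The terminals thus obtain $L$ common fair bits. They use these as the required digits, and display uniform points of their own cells.

The bits and the tuples are mutually independent. So the relative positions within cells are independent and uniform, and are independent of all the cells. The resulting distribution belongs to $\mathcal M(G)$ and is within $3\varepsilon$ of $P$. □
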